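\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ereg}{\mathcal E_{\mathrm{reg}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Energy Threshold for Symmetry-Breaking Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry-breaking descent deforms a signal $S$ on a manifold $M$ by the time-one flow of $A_\phi=\sum_i\phi^iL_i$, where the $L_i$ generate a symmetry group. The control field $\phi$ is charged the energy $\alpha\|\nabla\phi\|^2+\beta\||\phi|^2-v^2\|^2$. We ask which signals can be reached within a given energy budget.

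Let $M$ be a compact normal homogeneous space, such as a flat torus or a sphere, with volume normalized to one. If $\dim M\ge3$, then all signals with values in the range of $S$ can be approximated in $L^2$ if and only if the budget is at least $4\pi^2\alpha$. Below this value the reachable signals are nowhere dense, and we compute the exact fraction of $M$ on which a generic target can be matched. The answer does not depend on the signal, the group, the dimension or the double well. If $\dim M\le2$, the reachable signals are nowhere dense at every budget.

The main tool is a sharp bound on the volume that a stationary vector field can collapse in unit time, in terms of the $L^2$ norm of its divergence. It yields a Lusin--Lipschitz estimate on a set of optimal measure, with no assumption of bounded compression.
\end{abstract}

\tableofcontents

\section{Introduction}

A cost that is invariant under a group $G$ cannot be lowered by applying an element of $G$ to the input. Osipov~\cite{Osipov} proposed to let the infinitesimal group element vary from point to point, and to select it by minimizing a Ginzburg--Landau energy. Whatever the cost and the data term may be, this method can only produce signals that the regularizing part of the energy can pay for.

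This leads to the question of the present paper: \emph{how much energy does a control field need before it can turn a given signal into an arbitrary one, and how much can it achieve with less?}

\medskip
The problem involves:
\begin{itemize}
\item a nonconstant signal $S$ on a closed manifold $M$ with a transitive symmetry group $G$;
\item the warp $S_\phi=S\circ\exp(A_\phi)$, at a fixed flow time and without linearization;
\item an upper bound $B$ on the kinetic and double-well terms of the energy.
\end{itemize}
A warp creates no new values, so the possible targets are the functions with values between $\min S$ and $\max S$.

\paragraph{Main mechanism.}
Trajectories that are not strongly compressed feel the Dirichlet energy of $\phi$ and move in a Lipschitz way. Trajectories that have been collapsed onto curves can be steered at no cost when $\dim M\ge3$, because curves then have zero capacity. The question therefore reduces to the price of collapse.

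Along a trajectory, this price is at least $4\int\dot w^2$, where $w$ is the square root of the Jacobian. Since $A_\phi$ is stationary, every point of a trajectory is itself an initial point. To collapse all of them in unit time, $w$ must nearly vanish in every time interval of length one, and Wirtinger's inequality gives the constant $4\pi^2$. Partial collapse is governed in the same way by the ground state of a square well.

\section{Results Overview}

For $E\ge0$ define
\begin{equation}\label{eq:p}
\boxed{\;p(E)=\max_{\pi/2\le\omega\le\pi}\Big(1-\frac{E}{4\omega^2}\Big)\sin^2\omega.\;}
\end{equation}
This function is continuous and nonincreasing, $p(0)=1$, and $p(E)=0$ exactly when $E\ge4\pi^2$. With $n=\dim M$, we prove the following.
\begin{itemize}
\item If $\|\nabla\phi\|^2\le E$, then $\exp(A_\phi)$ is bi-Lipschitz on a set of measure at least $p(E)-\eps$, with a constant independent of $\phi$ (Theorem~\ref{thm:rigid}).
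\item If $n\ge3$, the same energy suffices to approximate any measurable map $M\to M$ outside a set of measure $p(E)+\eps$ (Theorem~\ref{thm:flex}).
\item For $n\ge3$, a budget $B$ therefore matches a generic target on exactly the fraction $1-p(B/\alpha)$ of $M$. All targets are reachable if and only if $B\ge4\pi^2\alpha$ (Theorem~\ref{thm:main}).
\item The same number is the exact price of changing a signal almost everywhere with control fields that tend to a global symmetry (Corollary~\ref{cor:vacuum}).
\item If $n\le2$, no budget suffices (Theorem~\ref{thm:low}).
\end{itemize}

\section{Related Work}

\paragraph{Symmetry-breaking descent and stationary warps.}
The deformation and the energy come from~\cite{Osipov}. Remark~3 of that paper observes that the linearized deformations $\sum_i\phi^iL_iS$ are dense in $L^2$ under a nondegeneracy condition, with no bound on $\phi$. When $G$ consists of the translations of a torus, $\exp(A_\phi)$ is the stationary velocity parametrization of image registration~\cite{Arsigny,Ashburner}, which is used with first-order penalties in, for example,~\cite{MangBiros}.

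\paragraph{Expressive power of autonomous flows.}
Few diffeomorphisms are time-one maps of stationary fields, in the $C^1$ topology~\cite{Palis} or the uniform one~\cite{RK}. Liu, L\"u and Zuazua~\cite{LLZ} show that such maps interpolate all injective finite data in dimension at least two, but are not uniformly dense among continuous maps. Approximation in $L^p$ by general diffeomorphisms goes back to Brenier and Gangbo~\cite{BG}. These results do not concern a Dirichlet budget.

\paragraph{Squeezing and Sobolev metrics.}
For time-dependent fields, Michor and Mumford~\cite{MM} found that compression can make transport cheap. Jerrard and Maor~\cite{JM1,JM2} developed the scheme of squeezing mass into a set of small capacity and then moving it, and our construction borrows this idea. Bauer and Maor~\cite{BM} prove, among other results, that the identity component of the diffeomorphism group of a sphere has finite $H^1$ diameter, without determining its value. The square root of the Jacobian is the device of Lenells~\cite{Lenells} and of Khesin, Lenells, Misio{\l}ek and Preston~\cite{KLMP}. In our normalization their diameter of the space of densities corresponds to the energy $\pi^2$. The additional factor four in our lower bound comes from stationarity.

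\paragraph{Flows of Sobolev vector fields.}
Crippa and De Lellis~\cite{CDL} proved that flows of $W^{1,r}$ fields, $r>1$, are Lipschitz outside small sets if their compression is bounded. We use their maximal function argument. Flows with unbounded, subexponentially integrable divergence are studied in~\cite{CJMO}. Here the divergence is controlled only in $L^2$, and the exceptional set need not be small.

\paragraph{Our contribution.}
We determine the optimal size of this exceptional set for stationary fields, and show that on a set of that size the flow can be prescribed freely at the same energy. To our knowledge, the threshold $4\pi^2$, the profile~\eqref{eq:p} and the obstruction in dimension two are new.

\section{Analytic Framework}

\subsection{Geometric Setup}

A compact connected Lie group $G$ acts smoothly and transitively on a manifold $M$ of dimension $n\ge1$. The vector fields $L_1,\dots,L_d$ come from a basis of the Lie algebra that is orthonormal for an $\mathrm{Ad}$-invariant inner product. We give $M$ the normal metric, defined by
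\begin{equation}\label{eq:normal}
|\nabla f|^2=\sum_i(L_if)^2 .
\end{equation}
It is $G$-invariant, so the $L_i$ are Killing fields. Examples are flat tori with $L_i=\partial_i$, unit spheres with the fields $x_i\partial_j-x_j\partial_i$ for $i<j$, and compact groups with bi-invariant metrics.

Write $L(x)c=\sum_ic^iL_i(x)$. By~\eqref{eq:normal}, the adjoint $L^*$ is an isometric embedding of $T_xM$ in $\R^d$. Thus $LL^*=\mathrm{Id}$ and $|Lc|\le|c|$.

\subsection{Technical Specification}

\paragraph{Notational conventions.}
The measure $\mu$ is the Riemannian volume divided by its total mass, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Matrices carry the Hilbert--Schmidt norm.

\paragraph{Signal space.}
We fix a nonconstant Lipschitz signal $S:M\to\R$. The set of targets is
\[
\mathcal T_S=\{T\in L^2(M):\ \min S\le T\le\max S\}.
\]
A target is \emph{rough} if it agrees with no Lipschitz function on a set of positive measure. The next lemma, proved in Appendix~\ref{app:rough}, shows that this is the generic case.

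\begin{lemma}[Rough targets]\label{lem:rough}
\emph{(a)} Let $T,\ell_k\in\mathcal T_S$, with every $\ell_k$ $\Lambda$-Lipschitz, and let $\eps_k\to0$. If $\liminf_k\mu\{|\ell_k-T|\le\eps_k\}\ge\kappa$, then $T$ agrees with a $\Lambda$-Lipschitz element of $\mathcal T_S$ on a set of measure at least $\kappa$.

\emph{(b)} The rough targets form a dense $G_\delta$ subset of $\mathcal T_S$.
\end{lemma}

\paragraph{Control fields.}
A control field is a map $\phi\in C^1(M,\R^d)$. This includes the class $H^s$, $s>n/2+1$, used in~\cite{Osipov}. We write $A_\phi=L\phi$, denote its flow by $\Phi^\phi_t$, and put $S_\phi=S\circ\Phi_1^\phi$. A constant $c\in\R^d$ generates a flow of isometries. If $x(t)$ is a trajectory of $A_\phi$, differentiating $\Phi^c_{-t}x(t)$ gives
\begin{equation}\label{eq:drift}
\dist\big(x(t),\Phi^c_tx(0)\big)\le\int_0^t|\phi(x(s))-c|\,ds .
\end{equation}
This also holds when $\phi$ is merely continuous.

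\section{Energy and Compression}

Fix $\alpha,\beta,v>0$. The energies of~\cite{Osipov} add data and coupling terms to
\[
\Ereg[\phi]=\alpha\|\nabla\phi\|^2+\beta\big\||\phi|^2-v^2\big\|^2 .
\]
The constants $c$ with $|c|=v$ are called \emph{vacua}.

\paragraph{Notations.} For a budget $B>0$ we use:
\begin{itemize}
\item the \emph{reachable set} $\mathcal A_S(B)\subset\mathcal T_S$, the $L^2$ closure of $\{S_\phi:\Ereg[\phi]\le B\}$;
\item the \emph{matched fraction} of a target $T$,
\[
\mathsf m(T,B)=\lim_{\eps\downarrow0}\ \sup_{\Ereg[\phi]\le B}\mu\{|S_\phi-T|\le\eps\}.
\]
\end{itemize}
All these functions are uniformly bounded, so $T\in\mathcal A_S(B)$ if and only if $\mathsf m(T,B)=1$.

\subsection{Control of the divergence}

The kinetic term controls the divergence with constant one and with no curvature correction.

\begin{lemma}\label{lem:div}
Every control field satisfies $\|\dv A_\phi\|\le\|\nabla\phi\|$.
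\end{lemma}

\begin{proof}
Killing fields are skew-adjoint and commute with the Laplacian, and $\dv A_\phi=\sum_iL_i\phi^i$. By orthogonality we may assume that all $\phi^i$ lie in one eigenspace, with eigenvalue $\lambda\ge0$. Then $f=\dv A_\phi$ lies in it too, and~\eqref{eq:normal} gives
\[
\|f\|^2=-\sum_i\langle\phi^i,L_if\rangle\le\|\phi\|\,\|\nabla f\|=\sqrt\lambda\,\|\phi\|\,\|f\|=\|\nabla\phi\|\,\|f\|.\qedhere
\]
\end{proof}

\subsection{The volume that resists collapse}

The following bound holds on any closed manifold with a smooth positive probability density.

\begin{lemma}[Compression bound]\label{lem:compress}
For $E\ge0$ and $\eps>0$ there is $\delta=\delta(E,\eps)>0$ with the following property. Let $X$ be a $C^1$ vector field with $\|\dv X\|^2\le E$, and let $J_t$ be the Jacobian of its flow. Then the set
\[
K_\delta=\{x:\ J_t(x)\ge\delta\ \text{for all }t\in[0,1]\}
\]
satisfies $\mu(K_\delta)\ge p(E)-\eps$.
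\end{lemma}

The proof is in Appendix~\ref{app:compress}.

\subsection{An extremal cell field}

The bound is approached by periodic fields that collapse the remaining volume onto a lattice.

\begin{lemma}[Cell field]\label{lem:cell}
Let $m\ge2$, $0<E<4\pi^2$ and $\eps>0$. There are $\tau\in(0,1/3)$, a lattice $\mathcal Z\supset\Z^m$ and a continuous $\Z^m$-periodic field $b\in H^1_{\mathrm{loc}}(\R^m,\R^m)$ such that:
\begin{itemize}
\item[(i)] $\int_{[0,1]^m}|\nabla b|^2\le E+\eps$;
\item[(ii)] solutions of $\dot z=b(z)$ are unique forward in time;
\item[(iii)] for each $z_0\in\mathcal Z$ we have $b(z_0)=0$, and $b(z)\cdot(z-z_0)\le0$ near $z_0$;
\item[(iv)] the periodic set $D$ of points that reach $\mathcal Z$ by time $1-2\tau$ has density at least $1-p(E)-\eps$.
\end{itemize}
\end{lemma}

The construction is in Appendix~\ref{app:cell}.

\section{Reachability Theorems}

\subsection{Rigidity and flexibility}

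\begin{theorem}[Rigidity]\label{thm:rigid}
Let $n\ge1$, $E\ge0$ and $\eps>0$. There is $\Lambda=\Lambda(M,E,\eps)$ such that every control field with $\|\nabla\phi\|^2\le E$ admits a set $K$ with $\mu(K)\ge p(E)-\eps$ and the following properties:
\begin{itemize}
\item[(i)] $\Phi_1^\phi$ is $\Lambda$-bi-Lipschitz on $K$;
\item[(ii)] $\int_K\dist(\Phi_1^\phi x,\Phi^c_1x)\,d\mu\le\Lambda\|\phi-c\|$ for every $c\in\R^d$.
\end{itemize}
\end{theorem}

\begin{theorem}[Flexibility]\label{thm:flex}
Let $n\ge3$, $0<E<4\pi^2$, $c\in\R^d$ and $\eps>0$. For every measurable $f:M\to M$ there is a smooth control field with
\[
\|\phi-c\|_{L^4}\le\eps,\qquad\|\nabla\phi\|^2\le E+\eps,\qquad
\mu\{\dist(\Phi_1^\phi,f)>\eps\}\le p(E)+\eps .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:rigid} and~\ref{app:flex}.

\subsection{The threshold}

\begin{theorem}[Exact matched fraction]\label{thm:main}
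Let $n\ge3$ and $B>0$. Every target satisfies $\mathsf m(T,B)\ge1-p(B/\alpha)$, and every rough target satisfies
\[
\boxed{\;\mathsf m(T,B)=1-p(B/\alpha).\;}
\]
Consequently,
\[
\boxed{\;\mathcal A_S(B)=\mathcal T_S\quad\Longleftrightarrow\quad B\ge4\pi^2\alpha.\;}
\]
If $B<4\pi^2\alpha$, then $\mathcal A_S(B)$ is nowhere dense in $\mathcal T_S$.
\end{theorem}

\begin{proof}
Take a path from a minimum point of $S$ to a maximum point. Let $f(x)$ be the first point on it at which $S$ equals $T(x)$. Then $f$ is measurable and $T=S\circ f$. Apply Theorem~\ref{thm:flex} with a vacuum $c$ and with $E<\min(B/\alpha,4\pi^2)$. Since
\[
\big\||\phi|^2-v^2\big\|\le\|\phi-c\|_{L^4}\big(\|\phi-c\|_{L^4}+2v\big),
\]
the resulting fields have $\Ereg[\phi]<B$ when $\eps$ is small. Hence $\mathsf m(T,B)\ge1-p(E)$. Letting $E$ increase gives the lower bound.

Suppose that $\mathsf m(T,B)>1-p(B/\alpha)+2\kappa$ for some $\kappa>0$. Choose $\phi_k$ with $\Ereg[\phi_k]\le B$ and
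\[
\mu\{|S_{\phi_k}-T|\le1/k\}\ge1-p(B/\alpha)+2\kappa .
\]
By Theorem~\ref{thm:rigid}, the functions $S_{\phi_k}$ are uniformly Lipschitz on sets of measure at least $p(B/\alpha)-\kappa$. Extend these restrictions to uniformly Lipschitz functions $\ell_k\in\mathcal T_S$. Then $\mu\{|\ell_k-T|\le1/k\}\ge\kappa$, so $T$ is not rough, by Lemma~\ref{lem:rough}(a).

If $B\ge4\pi^2\alpha$, then $p(B/\alpha)=0$ and every target is reachable. Otherwise the closed set $\mathcal A_S(B)$ contains no rough target, and it is nowhere dense by Lemma~\ref{lem:rough}(b).
\end{proof}

\begin{remark}[Optimality]
For $n\ge3$, a larger constant than $p(E)$ in Lemma~\ref{lem:compress} or Theorem~\ref{thm:rigid} would contradict the lower bound just proved. Numerically, $p(\pi^2)\approx0.33$ and $p(2\pi^2)\approx0.076$. A quarter of the critical budget thus matches a generic target on about two thirds of $M$.
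\end{remark}

\begin{remark}[Other normalizations]
With unnormalized volume and a fixed flow time $t$, rescaling gives the threshold $4\pi^2\alpha\operatorname{Vol}(M)/t^2$. The proof does not use $\beta>0$. In particular, on $\R^n/\Z^n$ with $n\ge3$, the time-one maps of smooth stationary fields with $\int|\nabla X|^2\le E$ are dense in measure among all measurable self-maps if and only if $E\ge4\pi^2$.
\end{remark}

\subsection{Consequences for descent}

Consider a two-valued cost $W$ with values $w_0<w_1$, as in~\cite{Osipov}. Call $W$ \emph{feasible} for $S$ if $W=w_0$ on a nonempty subset of $\mathcal T_S$ that is relatively open in $L^2$.

\begin{corollary}[The budget that lowers every feasible cost]
Let $n\ge3$. For every feasible $W$ there is a smooth $\phi$ with $\Ereg[\phi]<4\pi^2\alpha$ and $W(S_\phi)=w_0$. For every $B<4\pi^2\alpha$ there is a feasible $G$-invariant cost, induced by a $1$-Lipschitz functional on $L^2$, such that $W(S_\phi)=w_1$ whenever $\Ereg[\phi]\le B$.
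\end{corollary}

\begin{proof}
The first claim follows from the first paragraph of the preceding proof. For the second, take a rough target $T_0$. Its orbit $G\cdot T_0$ is compact and consists of rough targets, so it lies at a positive distance $2r$ from $\mathcal A_S(B)$. Put $F(T)=\dist_{L^2}(T,G\cdot T_0)-r$, and let $W=w_0$ exactly where $F\le0$.
\end{proof}

Near a vacuum, the threshold applies to smooth targets as well.

\begin{corollary}[The price of leaving a vacuum]\label{cor:vacuum}
Let $n\ge3$, let $c$ be a vacuum and let $T\in\mathcal T_S$. There are smooth $\phi_k$ with
\[
\phi_k\to c\ \text{ and }\ S_{\phi_k}\to T\ \text{ in }L^2,\qquad\limsup_k\Ereg[\phi_k]\le4\pi^2\alpha .
\]
If $T\ne S_c$ almost everywhere, every sequence with these two limits has $\liminf_k\Ereg[\phi_k]\ge4\pi^2\alpha$.
\end{corollary}

\begin{proof}
For existence, write $T=S\circ f$ and use Theorem~\ref{thm:flex} with $E\uparrow4\pi^2$ and $\eps\downarrow0$. Conversely, suppose that $\|\nabla\phi_k\|^2\le E<4\pi^2$ along a subsequence. Theorem~\ref{thm:rigid}(ii) gives sets $K_k$ with $\mu(K_k)\ge p(E)/2>0$ and
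\[
\int_{K_k}|T-S_c|\,d\mu\le\|T-S_{\phi_k}\|+\Lambda\Lip(S)\,\|\phi_k-c\|\longrightarrow0 .
\]
This is impossible if $|T-S_c|>0$ almost everywhere.
\end{proof}

\begin{remark}[The pure gauge energy]
Energy (a) of~\cite{Osipov} is $\mathcal E^{(a)}_S[\phi]=\|S_\phi-S\|^2+\Ereg[\phi]$. Taking $T=S$ shows that $\inf\mathcal E_S^{(a)}\le4\pi^2\alpha$ for $n\ge3$, however large $S$, $\beta$ and $v$ are. It also shows that $\mathcal E_S^{(a)}$ is not weakly lower semicontinuous in $H^1$ at any vacuum with $\|S_c-S\|^2>4\pi^2\alpha$. The existence argument of~\cite{Osipov} asserts coercivity in $H^s$, whereas $\Ereg$ controls only the $H^1$ and $L^4$ norms. That argument therefore cannot be repaired simply by passing to the weak $H^1$ topology.
\end{remark}

\subsection{Low dimensions}

\begin{theorem}[No threshold on curves and surfaces]\label{thm:low}
If $n\le2$, then $\mathcal A_S(B)$ is nowhere dense in $\mathcal T_S$ for every $B>0$.
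\end{theorem}

In these dimensions the energy limits the distance that any trajectory can travel in a short time. The warped signal is then H\"older continuous along the flow. The proof is in Appendix~\ref{app:low}.

\section{Conclusion}

In dimension at least three, what a symmetry-breaking deformation can do at fixed flow time is governed by the ratio $B/\alpha$. A fraction $p(B/\alpha)$ of the domain must move in a Lipschitz way, and the rest can be sent anywhere. The rigid fraction disappears at $B=4\pi^2\alpha$. The double well does not affect this value, because the optimal fields are arbitrarily close to a vacuum.

The results have three limitations. Approximation is in $L^2$, and the optimal fields have structure at very fine scales, so we make no claim about a fixed grid. The sharp constant is proved for transitive actions with the normal metric. Finally, we do not decide whether $\mathcal E^{(a)}_S$ always attains its infimum.

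\paragraph{Future work.}
It would be useful to know (i) the relaxation of $\mathcal E^{(a)}_S$ at an arbitrary field, (ii) the rate at which the matched fraction is approached under grid refinement, and (iii) the threshold for a penalty $\|\nabla\phi\|_{L^r}^r$ with $r\ne2$, where the proof of Lemma~\ref{lem:div} is not available.

\appendix

\section{Appendix: The compression problem}

\subsection{A square-well inequality}

For $\omega\in(\pi/2,\pi)$ put $q=-\omega\cot\omega>0$ and
\begin{equation}\label{eq:u}
u(s)=\begin{cases}\sin\omega s,&0\le s\le1,\\ e^{-q(s-1)}\sin\omega,&s\ge1.\end{cases}
\end{equation}
The function $u$ is $C^1$, and it is positive for $s>0$. Direct integration gives
\begin{equation}\label{eq:integrals}
\int_0^\infty u^2=\frac{1+q}{2q},\qquad\int_1^\infty u^2=\frac{\sin^2\omega}{2q},\qquad\int_0^\infty u'^2=\frac{\omega^2}2 .
\end{equation}
For $g\in C_c^\infty(0,\infty)$, integration by parts gives
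\[
\int_0^\infty g'^2-\omega^2\int_0^1g^2+q^2\int_1^\infty g^2=\int_0^\infty u^2\big((g/u)'\big)^2\ge0 .
\]
Since $\omega^2+q^2=\omega^2/\sin^2\omega$, it follows by density that
\begin{equation}\label{eq:well}
\int_0^\infty g'^2\ge\omega^2\int_0^\infty g^2-\frac{\omega^2}{\sin^2\omega}\int_1^\infty g^2\qquad\text{for }g\in H^1_0(0,\infty).
\end{equation}

For $w\in H^1(\R)$, let $P(w)$ be the set of $t$ such that $w$ has no zero in $[t,t+1]$. We claim that
\begin{equation}\label{eq:line}
\int_{P(w)}w^2\ \ge\ \sin^2\omega\,\Big(\int_\R w^2-\frac1{\omega^2}\int_\R\dot w^2\Big).
\end{equation}
It suffices to prove this on each component $(t_-,t_+)$ of $\{w\ne0\}$ and to sum. If $t_+=\infty$, the component lies in $P(w)$ and the inequality is trivial. Otherwise apply~\eqref{eq:well} to $g(s)=w(t_+-s)$, extended by zero for $s\ge t_+-t_-$.

\subsection{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

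Let $\Phi_t$ be the flow of $X$, and write $\|\cdot\|_*$ for the norm of $L^2(M\times\R)$. For $0<\eta<1$ set
\[
w_x(t)=\sqrt\eta\,e^{-\eta|t|}\sqrt{J_t(x)} .
\]
For $F\ge0$, a change of variables gives
\begin{equation}\label{eq:stationary}
\int_M\int_\R F(\Phi_tx)\,w_x(t)^2\,dt\,d\mu=\int_MF\,d\mu .
\end{equation}
We have $\dot w_x=\big(\tfrac12(\dv X)(\Phi_tx)-\eta\operatorname{sgn}t\big)w_x$. Therefore
\[
\|w\|_*=1,\qquad\|\dot w\|_*\le\tfrac12\sqrt E+\eta ,
\]
and $w_x\in H^1(\R)$ for almost every $x$.

To turn strong compression into an actual zero, introduce the envelope
\[
\bar w_x(t)=\sup_sw_x(s)e^{-|t-s|}.
\]
Its logarithm is $1$-Lipschitz, so $|\partial_t\bar w_x|\le\bar w_x$. Bounding the supremum of $w_x(s)^2e^{-2|t-s|}$ by its total variation gives
\[
\bar w_x(t)^2\le\int_\R\big(2|w_x\dot w_x|+2w_x^2\big)(s)\,e^{-2|t-s|}\,ds .
\]
Hence $\|\bar w\|_*\le C_E:=(\sqrt E+4)^{1/2}$. Put $\kappa=e^2\sqrt\delta$ and $\tilde w=(w-\kappa\bar w)_+$. Then
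\[
\|\tilde w\|_*\ge1-C_E\kappa,\qquad\|\partial_t\tilde w\|_*\le\tfrac12\sqrt E+\eta+C_E\kappa .
\]

Suppose that $\Phi_tx\notin K_\delta$. Since $J_s(x)=J_{s-t}(\Phi_tx)J_t(x)$, there is $s\in[t,t+1]$ with $J_s(x)<\delta J_t(x)$. Then
\[
w_x(s)\le e\sqrt\delta\,w_x(t)\le\kappa\,\bar w_x(s),
\]
so $\tilde w_x(s)=0$. Thus $t\in P(\tilde w_x)$ implies $\Phi_tx\in K_\delta$.

Apply~\eqref{eq:line} to $\tilde w_x$ and integrate in $x$. Using $\tilde w\le w$ and~\eqref{eq:stationary}, we find, whenever $C_E\kappa\le1$,
\[
\mu(K_\delta)\ge\sin^2\omega\,\Big[(1-C_E\kappa)^2-\frac1{\omega^2}\big(\tfrac12\sqrt E+\eta+C_E\kappa\big)^2\Big].
\]
As $\eta,\delta\to0$, the right side tends to the expression in~\eqref{eq:p}, uniformly in $\omega$. Taking the supremum over $\omega$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

\textbf{Step 1: One variable.}
The quantity $4\omega^2q/(1+q)$ tends to $0$ as $\omega\downarrow\pi/2$ and to $4\pi^2$ as $\omega\uparrow\pi$. Choose $\omega$ so that it equals $E$. With $u$ as in~\eqref{eq:u}, put
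\[
\sigma(s)=\frac{\int_s^\infty u^2}{\int_0^\infty u^2},\qquad Z(s)=\frac{1-\sigma(s)}2 .
\]
By~\eqref{eq:integrals},
\begin{equation}\label{eq:sigma}
\sigma(1)=\frac{\sin^2\omega}{1+q}=\Big(1-\frac E{4\omega^2}\Big)\sin^2\omega\le p(E).
\end{equation}
The map $Z$ is a homeomorphism of $[0,\infty)$ onto $[0,1/2)$. Define $h(Z(s))=-Z'(s)$ and $h(1/2)=0$, and extend $h$ to an odd $1$-periodic function. It is continuous, locally Lipschitz off $\Z$, and linear near $1/2$. Moreover
\[
h'(Z(s))=-\frac{2u'(s)}{u(s)}\le2q,\qquad\int_0^1h'^2=\frac{4\int u'^2}{\int u^2}=E .
\]
The upper bound on $h'$ gives forward uniqueness for $\dot z=a(t)h(z)$ whenever $a$ is continuous and nonnegative. For $a=1$, the solution starting at $\pm Z(s)$ reaches $0$ at time $s$ and stays there. So the points that have not reached $\Z$ by time $s$ have density $\sigma(s)$.

\smallskip\noindent\textbf{Step 2: The remaining variables.}
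For $\lambda>0$ and an integer $\nu\ge2$, let $\zeta(z)=(1-\nu\dist(z,\Z))_+$ and
\[
b_1(z)=h(z_1),\qquad b_j(z)=\frac\lambda\nu\,\zeta(z_1)\,h(\nu z_j)\quad(2\le j\le m).
\]
Let $\mathcal Z=\Z\times(\nu^{-1}\Z)^{m-1}$. Property (ii) follows by solving first for $z_1$ and then for each $z_j$. Property (iii) holds because $zh(z)\le0$ for $|z|\le1/2$.

Each $\nu z_j$ moves forward along the flow of $h$, and does so at rate $\lambda$ once $z_1\in\Z$. Hence $D$ has density at least
\[
1-\sigma(1-3\tau)-(m-1)\,\sigma(\lambda\tau).
\]
By~\eqref{eq:sigma}, property (iv) holds if we choose $\tau$ small and then $\lambda$ large.

For $j\ge2$ we have $|\nabla b_j|\le\lambda(\max|h|+|h'(\nu z_j)|)$, and $b_j$ vanishes unless $\dist(z_1,\Z)<1/\nu$. Thus $\int_{[0,1]^m}|\nabla b|^2=E+O(\lambda^2/\nu)$, and (i) holds for large $\nu$.\qed

\section{Appendix: Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

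Write $\Phi_t=\Phi_t^\phi$. Lemmas~\ref{lem:div} and~\ref{lem:compress} give $\delta=\delta(E,\eps)$ with $\mu(K_\delta)\ge p(E)-\eps/2$. For $F\ge0$, the bound $J_t\ge\delta$ yields
\begin{equation}\label{eq:good}
\int_{K_\delta}\int_0^1F(\Phi_tx)\,dt\,d\mu\le\frac1\delta\int_MF\,d\mu .
\end{equation}
Taking $F=|\phi-c|$ and using~\eqref{eq:drift} proves (ii) on any subset of $K_\delta$.

For (i) we follow~\cite{CDL}. The pointwise maximal inequality for Sobolev functions (see~\cite{HK}) gives
\[
|\phi(x)-\phi(y)|\le\dist(x,y)\,\big(H(x)+H(y)\big)\quad\text{for all }x,y,\qquad\|H\|\le C_M\|\nabla\phi\|,
\]
where $H$ is a constant multiple of the maximal function of $|\nabla\phi|$. For $x\neq y$ let $r(t)=\dist(\Phi_tx,\Phi_ty)$. Apply~\eqref{eq:drift} to both trajectories from time $t$ on, with $c=\phi(\Phi_tx)$. Since $\Phi^c$ preserves distances,
\[
|\dot r(t)|\le|\phi(\Phi_tx)-\phi(\Phi_ty)|\quad\text{for almost every }t .
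\]
Consequently
\[
\Big|\log\frac{r(1)}{r(0)}\Big|\le I(x)+I(y),\qquad I(x)=\int_0^1H(\Phi_tx)\,dt .
\]
By~\eqref{eq:good}, $\int_{K_\delta}I\,d\mu\le C_M\sqrt E/\delta$. So the set
\[
K=\{x\in K_\delta:\ I(x)\le2C_M\sqrt E/(\delta\eps)\}
\]
has measure at least $p(E)-\eps$, and (i) holds on it.\qed

\section{Appendix: Proof of Theorem~\ref{thm:flex}}\label{app:flex}

It suffices to prove the statement for small $\eps$, with each error $\eps$ replaced by an absolute multiple of $\eps$. We first build a continuous $H^1$ field and smooth it at the end.

\smallskip\noindent\textbf{Step 1: Reductions.}
We may assume that $f$ is continuous. Indeed, $f$ is close in measure to a map that is constant on each of finitely many disjoint compact sets of almost full total measure. Join these values by a path in $M$, and extend the path parameter by Tietze's theorem.

We may also assume that $X=A_c$ is nonzero and has a periodic flow. Such $c$ are dense, because every element of the Lie algebra is tangent to a maximal torus, in which the rational directions are dense. By the principal orbit theorem, the resulting effective circle action is free on an invariant open set $M_0$ of full measure. The quotient map $\mathrm{pr}:M_0\to N$ is a Riemannian submersion onto a manifold of dimension $m=n-1$.

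Using finitely many disjoint small coordinate patches, choose an open set $U\subset N$, a chart $y:U\to\R^m$ and a compact set $Q\subset U$ such that $\mu(\mathrm{pr}^{-1}Q)\ge1-\eps$ and the operator norms of $dy$ and its inverse are at most $1+\eps$. Choose $\xi\in C_c^\infty(U)$ with $0\le\xi\le1$ and $\xi=1$ on an open set $U'\supset Q$. We regard $y$ and $\xi$ also as functions on $\mathrm{pr}^{-1}U$, and write $\tilde\partial_j$ for the horizontal lift of $\partial/\partial y_j$.

\smallskip\noindent\textbf{Step 2: Collapse onto circles.}
Take $b,\tau,\mathcal Z,D$ from Lemma~\ref{lem:cell}. For a large integer $k$ put
\[
\psi=c+\frac\xi k\sum_jb_j(ky)\,L^*\tilde\partial_j,\qquad Y=A_\psi=X+\frac\xi k\sum_jb_j(ky)\,\tilde\partial_j .
\]
The field $\psi$ is continuous and lies in $H^1$. Since $L^*$ and horizontal lifting are isometric,
\[
|\psi-c|=O(1/k),\qquad|\nabla\psi|\le(1+\eps)^2\,\xi\,|\nabla b|(ky)+O(1/k).
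\]
Periodic averaging gives $\limsup_k\|\nabla\psi\|^2\le(1+\eps)^4(E+\eps)$. It also shows that, for large $k$, the set $\{x\in\mathrm{pr}^{-1}Q:ky(x)\in D\}$ contains a compact set $\Omega$ with
\[
\mu(\Omega)\ge1-p(E)-3\eps .
\]

Over $U'$, the variable $z=ky$ solves $\dot z=b(z)$ along trajectories of $Y$. Once $z(t)$ is known, the trajectory solves an equation that is smooth in space. Trajectories of $Y$ are therefore unique forward in time over $U'$. Those starting in $\Omega$ stay over $U'$ until time one when $k$ is large.

Fix such a $k$, so large that $\|\psi-c\|_\infty\le\eps$, $\|\nabla\psi\|^2\le E+O(\eps)$, and
\begin{equation}\label{eq:modulus}
\dist(x,x')\le\|\psi-c\|_\infty\quad\Longrightarrow\quad\dist(f(x),f(x'))<\eps .
\end{equation}
The set $\Sigma=\{x\in\mathrm{pr}^{-1}U':ky(x)\in\mathcal Z\}$ is a finite union of circles, and $Y=X$ on it. Every trajectory from $\Omega$ reaches $\Sigma$ by time $1-2\tau$ and stays there. Near the circle $\{y=y_0\}\subset\Sigma$, property (iii) gives
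\begin{equation}\label{eq:lyap}
Y\rho\le0,\qquad\rho=|y-y_0|^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Exit arcs.}
Choose distinct points $o_1,\dots,o_R\in\Sigma$ that cut every circle into arcs of duration at most $\tau$ under $X$. The distribution of the first arrival point on $\Sigma$ has only countably many atoms, and we choose the $o_j$ outside them. For almost every $x\in\Omega$, the trajectory from $x$ then first meets $\{o_1,\dots,o_R\}$ at a time $t_x\le1-\tau$, after spending a positive time on $\Sigma$.

For a small $\tau_0\in(0,\tau)$, choose smooth curves $\gamma_j:[-\tau_0,2]\to M$ with
\begin{equation}\label{eq:arcs}
\begin{aligned}
&\gamma_j(s)=\Phi_s^c(o_j)&&\text{for }s\le0,\\
&\dist\big(\gamma_j(s),f(\Phi^c_{s-1}o_j)\big)<\eps&&\text{for }\tau\le s\le1 .
\end{aligned}
\end{equation}
Since $n\ge3$, general position allows us to take them embedded and pairwise disjoint.

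We can also arrange that, for almost every $x\in\Omega$, the trajectory $C_x$ of $Y$ over $[0,1]$ misses every $\gamma_j((0,2])$. To see this, take a smooth $\theta:\R\to[0,1]$ that vanishes exactly on $(-\infty,0]$. For $a$ in a small ball of $\R^d$, the curves
\[
\gamma_j^a(s)=\Phi^a_{\theta(s)}(\gamma_j(s))
\]
are still disjoint embeddings satisfying~\eqref{eq:arcs}. By transitivity, $(s,a)\mapsto\gamma_j^a(s)$ is a submersion where $s>0$. The preimage of the $C^1$ curve $C_x$ in this region has Hausdorff dimension at most $d+2-n<d$, so its projection to the variable $a$ is null. By Fubini's theorem almost every $a$ has the required property. Fix one and drop it from the notation.

\smallskip\noindent\textbf{Step 4: Inserting the arcs.}
Let $\Gamma=\bigcup_j\gamma_j([0,2])$. Choose a smooth vector field $V$ with $V(\gamma_j(s))=\gamma_j'(s)$ for all $j$ and all $s\in[-\tau_0,2]$. For integers $i\ge2$ set
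\[
\chi_i=\min\Big\{1,\ \frac1{\log i}\Big(\log\frac1{i\,\dist(\cdot,\Gamma)}\Big)_+\Big\},\qquad\psi_i=(1-\chi_i)\psi+\chi_iL^*V .
\]
The $r$-neighborhood of $\Gamma$ has measure $O(r^2)$, so $\|\nabla\chi_i\|^2=O(1/\log i)$. The function $L^*V-\psi$ is bounded and lies in $H^1$. Hence $\psi_i\to\psi$ in $H^1$ and in $L^4$. Note that $A_{\psi_i}=(1-\chi_i)Y+\chi_iV$.

Take $x\in\Omega$ outside the null sets of Step 3, and let $o_j$ be the point it reaches at time $t_x$. Consider the curve that follows $Y$ from $x$ until $t_x$ and equals $\gamma_j(t-t_x)$ afterwards. We claim that, for large $i$, it is the only trajectory of $A_{\psi_i}$ from $x$ on $[0,1]$. Choose $t'\in(t_x-\tau_0,t_x)$ at which the curve is already on $\Sigma$. We check the equation and local forward uniqueness on three intervals.
\begin{itemize}
\item On $[0,t']$ the curve has positive distance from $\Gamma$. For large $i$ we have $A_{\psi_i}=Y$ near it, and Step 2 applies.
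\item At a time in $[t',t_x)$ the curve is at a point $\gamma_j(s)$ with $-\tau_0<s<0$. Near that point, $V=Y=X$ on the circle $\{y=y_0\}$. The smooth function $Vy$ vanishes there on the circle, so $V\rho\le C\rho$ nearby. With~\eqref{eq:lyap} this gives $\dot\rho\le C\rho$ along any trajectory. A trajectory through the point thus stays on the circle for a short time, and there it follows $X$.
\item From time $t_x$ on, the curve lies in $\Gamma$, near which $A_{\psi_i}$ equals the smooth field $V$.
\end{itemize}
This proves the claim.

The endpoint of the curve is $\gamma_j(1-t_x)$, and $1-t_x\in[\tau,1]$. By~\eqref{eq:arcs} the endpoint is within $\eps$ of $f(\Phi^c_{-t_x}o_j)$. By~\eqref{eq:drift}, $\dist(\Phi^c_{-t_x}o_j,x)\le\|\psi-c\|_\infty$. So by~\eqref{eq:modulus} the endpoint is within $2\eps$ of $f(x)$.

Fix $i$ so large that $\psi_i$ is within $\eps$ of $\psi$ in $H^1$ and $L^4$, and that the claim holds on a set $\Omega'\subset\Omega$ with $\mu(\Omega')\ge1-p(E)-4\eps$.

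\smallskip\noindent\textbf{Step 5: Smoothing.}
Take smooth fields $\phi_l$ converging to $\psi_i$ uniformly and in $H^1$. For $x\in\Omega'$, the curves $\Phi_t^{\phi_l}x$ are equicontinuous on $[0,1]$, and each of their limits is a trajectory of $A_{\psi_i}$. By uniqueness they converge to the curve of Step 4. For large $l$ we therefore have $\dist(\Phi_1^{\phi_l},f)\le3\eps$ on a set of measure at least $1-p(E)-5\eps$. The field $\phi=\phi_l$ has all the required properties.\qed

\section{Appendix: Proof of Lemma~\ref{lem:rough}}\label{app:rough}

(a) A subsequence of $\ell_k$ converges uniformly to a $\Lambda$-Lipschitz $\ell\in\mathcal T_S$. We have $T=\ell$ at each point that lies in infinitely many of the corresponding sets $\{|\ell_k-T|\le\eps_k\}$. These points have measure at least $\kappa$.

(b) Let $\mathcal F_j$ be the set of targets that agree with a $j$-Lipschitz element of $\mathcal T_S$ on a set of measure at least $1/j$. It is closed by (a), and the rough targets form the complement of $\bigcup_j\mathcal F_j$. By Baire's theorem it suffices to show that $\mathcal F_j$ has empty interior.

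A Morse function $\vartheta$ pushes absolutely continuous measures to absolutely continuous measures. The Riemann--Lebesgue lemma therefore gives
\begin{equation}\label{eq:RL}
e^{\mathrm ik\vartheta}\rightharpoonup0\quad\text{weakly-$*$ in }L^\infty(M)\quad\text{as }|k|\to\infty .
\end{equation}
Hence the law of $(x,\,k\vartheta(x)\bmod2\pi)$ tends to the product of $\mu$ and the uniform measure.

If $\mathcal F_j$ had an interior point, it would contain $T_k=T_0+\kappa\cos k\vartheta$ for all $k$, for some smooth $T_0$ and some $\kappa>0$. Along a subsequence, the associated Lipschitz functions converge uniformly to a function $\ell$. Then
\[
\limsup_k\mu\{|T_k-\ell|\le\eps\}\ge1/j\quad\text{for every }\eps>0 .
\]
By the limit law, the left side is at most $C\sqrt{\eps/\kappa}$. This is a contradiction for small $\eps$.\qed

\section{Appendix: Proof of Theorem~\ref{thm:low}}\label{app:low}

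Let $\Ereg[\phi]\le B$, and write $X=A_\phi$ and $\Phi_t=\Phi_t^\phi$. Then $\|X\|_{H^1}\le C$. Here and below, $C$ does not depend on $\phi$.

\smallskip\noindent\textbf{Step 1: A bound on every trajectory.} We claim that
\begin{equation}\label{eq:speed}
\dist(\Phi_tx,x)^2\le C\,t\,\|X\|^{1/2}\qquad\text{for all }x\in M,\ t>0 .
\end{equation}
For $n=1$ this follows from $\|X\|_\infty^2\le C\|X\|\,\|X\|_{H^1}$ and the boundedness of $M$.

For $n=2$, let $\rho_0$ be half the injectivity radius, and let $a(r)$ be the maximum of $|X|$ on the circle $O_r$ of radius $r\le\rho_0$ about $x$. Then
\[
a(r)^2\le C\int_{O_r}\big(r^{-1}|X|^2+|X|\,|\nabla X|\big).
\]
For $\rho\le\rho_0$, integration gives $\int_{\rho/2}^\rho a^2\le C\|X\|/\rho$, and hence $\int_{\rho/2}^\rho a\le C\|X\|^{1/2}$. The time needed to cross this annulus is at least
\[
\int_{\rho/2}^\rho\frac{dr}{a(r)}\ge\frac{(\rho/2)^2}{\int_{\rho/2}^\rho a}\ge\frac{\rho^2}{C\|X\|^{1/2}} .
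\]
Taking $\rho=\min\{\rho_0,\dist(\Phi_tx,x)\}$ proves~\eqref{eq:speed}.

\smallskip\noindent\textbf{Step 2: Two closed conditions.}
Let $T=S_\phi$. By~\eqref{eq:speed},
\begin{equation}\label{eq:c1}
\|T-S\|_\infty\le C\|X\|^{1/4}.
\end{equation}
Since $\Phi_t$ commutes with $\Phi_1$, we also have $|T\circ\Phi_t-T|\le C\sqrt t$. The Lipschitz function $T^t=t^{-1}\int_0^tT\circ\Phi_s\,ds$ thus satisfies $|T^t-T|\le C\sqrt t$ and $|XT^t|\le C/\sqrt t$. For smooth $\zeta$,
\[
\int T\,X\zeta\,d\mu=\int(T-T^t)\,X\zeta\,d\mu-\int\zeta\,\big(XT^t+T^t\dv X\big)\,d\mu .
\]
It follows that
\begin{equation}\label{eq:c2}
\Big|\int T\,X\zeta\,d\mu\Big|\le C\Big(\sqrt t\,\|\nabla\zeta\|_\infty+\frac{\|\zeta\|_\infty}{\sqrt t}\Big)\qquad\text{for }0<t\le1 .
\end{equation}
Both conditions pass to $L^2$ limits of the pair $(T,X)$. By Rellich's theorem, every $T\in\mathcal A_S(B)$ satisfies~\eqref{eq:c1} and~\eqref{eq:c2} with some field $X$ for which $\|X\|_{H^1}\le C$.

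\smallskip\noindent\textbf{Step 3: Oscillating targets.}
Choose smooth functions $\vartheta_1,\dots,\vartheta_R$ whose differentials span every cotangent space, such that all $\vartheta_j$, and all $\vartheta_j\pm\vartheta_l$ with $j\ne l$, are Morse. The coordinates of a generic embedding have these properties. If $\mathcal A_S(B)$ had an interior point in $\mathcal T_S$, it would contain
\[
T_k=T_0+\kappa\sum_l\cos k\vartheta_l\qquad\text{for all }k,
\]
for some smooth $T_0$ and some $\kappa>0$. By~\eqref{eq:RL},
\begin{equation}\label{eq:osc}
T_k\cos k\vartheta_j\rightharpoonup\kappa/2\quad\text{weakly-$*$ for each }j .
\end{equation}
Let $X_k$ be the fields given by Step 2, and pass to a subsequence with $X_k\to X$ in $L^2$. For smooth $g$, apply~\eqref{eq:c2} to $(T_k,X_k)$ with $\zeta=k^{-1}g\sin k\vartheta_j$ and $t=1/k$. The right side is $O(k^{-1/2})$. By~\eqref{eq:osc}, the integral on the left tends to $\frac\kappa2\int g\,X\vartheta_j\,d\mu$.

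Hence $X\vartheta_j=0$ for all $j$, and so $X=0$. Now~\eqref{eq:c1} shows that $T_k\to S$ uniformly along the subsequence. By~\eqref{eq:RL} this gives $T_k\cos k\vartheta_j\rightharpoonup0$, contradicting~\eqref{eq:osc}.\qed

\end{document}
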